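# Adding Up Confounding Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for discrimination often adjusts a disparity for one confounder at a time and reports the bias due to each. We ask how large these separate biases can be simultaneously when the confounders are independent. If the smaller sensitive group is a fraction $p$ of the population, the supremum of their total magnitude, over any number of confounders, is
$$\log\frac1p+p\sqrt{\frac{\log(1/p)}{2\pi}}+O(p).$$
No quantitative overlap, monotonicity or functional form is assumed. For $p\le e^{-5}$ we also find the exact joint range of the magnitudes $t_i$ of the biases in the smaller group's outcome rate: its closure is $\prod_i(1-t_i)\ge p$. For biases with a common sign, this holds for every $p\le 1/e$. The proofs start from a product form of the natural bound of Robins and Manski.

## 1 Introduction

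A disparity between two groups is often defended by pointing to confounders. One variable explains a third of it, another explains a quarter, and so on. If the variables are copies of one another, these shares can add up to anything. If they are independent, one expects a limit.

Binkytė, Zhioua and Turki (2023) give closed forms for confounding bias in binary and linear models. For two independent confounders in a linear model, their Theorem 4.6 writes the joint bias as a sum of two path terms. Their experiments (Section 9) then measure the bias for each confounder separately and for all confounders together. This suggests a question: *which lists of separate biases can independent confounders produce, and how large can their total be?*

Earlier results do not answer it. The natural bounds (Robins, 1989; Manski, 1990) and Cornfield-type bounds (Ding and VanderWeele, 2016) concern one adjustment. D'Amour et al. (2021) bound the imbalance of many covariates under strict overlap. Closest in spirit are the piranha theorems of Tosh et al. (2021), which limit how many variables can be strongly associated with one outcome, and the entropic proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). Combined with Pinsker's inequality, the latter argument bounds the sum of the *squared* separate biases by $O(\log(1/p))$. For the total of $n$ biases this gives only $O(\sqrt{n\log(1/p)})$.

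We remove the dependence on $n$ and find the first two terms of the worst case. We also determine the joint range of the magnitudes, exactly for the smaller group and up to a vanishing error for the disparity. The logarithm needs more than second moments: under pairwise independence the total can be of order $1/p$.

## 2 Preliminaries and earlier results used in the proofs

The sensitive variable $A$ and the outcome $Y$ are binary, and $a_1,y_0$ abbreviate $A=1,Y=0$. Logarithms are natural. We put
$$p=\mathbb P(a_1)\le\tfrac12,\qquad q=1-p,\qquad \lambda=\log(1/p).$$
The confounders $\mathbf Z=(Z_1,\dots,Z_n)$ take finitely many values and are mutually independent. We assume $0<\mathbb P(a_1\mid Z_i)<1$, so that adjustment is defined. The joint law is otherwise arbitrary.

Let $D$ denote Kullback–Leibler divergence. For an event $E$ of positive probability, subadditivity of entropy gives
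$$\sum_i D(\mathbb P_{Z_i\mid E}\,\|\,\mathbb P_{Z_i})\le D\Big(\mathbb P_{\mathbf Z\mid E}\,\Big\|\bigotimes_i\mathbb P_{Z_i}\Big)\le\log\frac1{\mathbb P(E)}. \tag{1}$$
This is the step used by Impagliazzo et al. (2014). For a positive function $g$, Jensen's inequality gives
$$\log \mathbb E_P\, g\ge \mathbb E_R\log g-D(R\|P). \tag{2}$$
By concavity of the logarithm,
$$-\log(1-t)\le-c\log(1-t/c)\qquad(0\le t<c\le1). \tag{3}$$

Let $\varphi(x)=x\log x-x+1$, so that $D(R\|P)=\mathbb E_P\,\varphi(dR/dP)$. We use the identity
$$d(x):=\varphi(x)-(1-\sqrt x)^2=2\sqrt x\,\varphi(\sqrt x)\ge0 \tag{4}$$
and the standard bound $\varphi(1+f)\ge f^2/(2+2f/3)$ for $f\ge-1$.

Finally, let $S=\sum_i\xi_i$ be a sum of independent centered variables, with variance $\sigma^2$. The Wasserstein-1 distance from $S/\sigma$ to the standard normal law is at most $\sigma^{-3}\sum_i\mathbb E|\xi_i|^3$ (Goldstein, 2010). Hence, if every $|\xi_i|\le2$,
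$$\big|\,\mathbb E|S|-\sigma\sqrt{2/\pi}\,\big|\le2. \tag{5}$$

### 2.1 Separate biases

The outcome rate adjusted for $Z_i$ is
$$\mathbb P_i(y\mid a)=\sum_z\mathbb P(y\mid a,Z_i=z)\,\mathbb P(Z_i=z).$$
As in Binkytė et al., $\mathit{StatDisp}=\mathbb P(y_1\mid a_1)-\mathbb P(y_1\mid a_0)$, and $\mathit{StatDisp}_{Z_i}$ is the same difference with $\mathbb P_i$ in place of $\mathbb P$.

**Definition 2.1.** The *separate bias* of $Z_i$ is
$$b_i=\mathit{StatDisp}-\mathit{StatDisp}_{Z_i}=h_i-k_i,$$
where
$$h_i=\mathbb P(y_1\mid a_1)-\mathbb P_i(y_1\mid a_1),\qquad k_i=\mathbb P(y_1\mid a_0)-\mathbb P_i(y_1\mid a_0).$$
Taking suprema over all $n$ and all models with the given $p$, let
$$\Lambda(p)=\sup\sum_i|b_i|,\qquad \Lambda_+(p)=\sup\Big|\sum_i b_i\Big|.$$

## 3 How Separate Biases Accumulate

Consider hiring with $n$ independent binary qualifications. A candidate lacks the $i$th with probability $t_i\in(0,1)$. Let $C=\prod_iZ_i$ indicate a fully qualified candidate, and suppose that $\pi=\prod_i(1-t_i)\ge p$. For small $\delta>0$, set
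$$\mathbb P(a_1\mid\mathbf Z)=\begin{cases}\big(p-\delta(1-\pi)\big)/\pi&\text{if } C=1,\\ \delta&\text{if } C=0.\end{cases} \tag{6}$$
Let $Y=C$ in the group $a_1$.

As $\delta\to0$, both $\mathbb P(y_1\mid a_1)$ and $\mathbb P(y_1\mid a_1,Z_i=1)$ tend to $1$, while $\mathbb P(y_1\mid a_1,Z_i=0)=0$. Therefore $h_i\to t_i$. If $Y=0$ in the group $a_0$, then $k_i=0$ and $b_i\to t_i$.

When $\pi=p$ and $n\ge2$, we may instead take $Y=C$ in both groups, and still $k_i\to0$. There is then no discrimination, and the disparity, which tends to $1$, is entirely confounding bias. With $t_i=1-p^{1/n}$ and $n$ large, the separate biases add up to nearly $\lambda$. For $p=0.1$, independent confounders can thus "explain" 230% of a disparity between them.

## 4 Separate Confounding Biases

### 4.1 Binary Model Case

The natural bound says that one adjustment cannot shrink $\mathbb P(y\mid a)$ by a factor below $\mathbb P(a)$. At the price of replacing $\mathbb P(a)$ by $\mathbb P(a,y)$, a single bound covers the product of all the factors.

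**Theorem 4.1.** *If $\mathbb P(a,y)>0$, then for every set $I$ of indices,*
$$\prod_{i\in I}\frac{\mathbb P_i(y\mid a)}{\mathbb P(y\mid a)}\ge\mathbb P(a,y).$$

*Proof.* Let $L$ and $s$ be the densities of $\mathbb P_{Z_i\mid a}$ and $\mathbb P_{Z_i\mid a,y}$ with respect to $\mathbb P_{Z_i}$. Bayes' rule gives $\mathbb P(y\mid a,Z_i)=\mathbb P(y\mid a)\,s/L$. Since $\mathbb EL=1$,
$$\frac{\mathbb P_i(y\mid a)}{\mathbb P(y\mid a)}=\mathbb E\frac sL\ \ge\ (\mathbb E\sqrt s)^2\ \ge\ \exp\big(-D(\mathbb P_{Z_i\mid a,y}\|\mathbb P_{Z_i})\big). \tag{7}$$
The first inequality is Cauchy–Schwarz. The second is Jensen's inequality applied to $\mathbb E\sqrt s=\mathbb E[s^{-1/2}\mid a,y]$. Multiply over $I$ and apply (1). ∎

From now on, write
$$m=\mathbb P(y_1\mid a_1),\qquad\nu=1-m,\qquad K_i^j=D(\mathbb P_{Z_i\mid a_1,y_j}\|\mathbb P_{Z_i}).$$
We may assume $0<m<1$, since otherwise every $h_i$ is zero. Put $\ell=\log(1/m)$. By (1),
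$$\sum_iK_i^1\le\lambda+\ell,\qquad\sum_iK_i^0\le\lambda+\log(1/\nu). \tag{8}$$
By (7) and (3),
$$-\log(1-|h_i|)\le\begin{cases}mK_i^1&\text{if }h_i\ge0,\\ \nu K_i^0&\text{if }h_i\le0.\end{cases} \tag{9}$$

In (9), biases of opposite signs draw on different budgets in (8). The next lemma makes them share.

**Lemma 4.2.** *Suppose $m\le1/2$. Let $\kappa=(2+3m)/5$ if $\ell\le4$, and $\kappa=4/(5+\ell)$ otherwise. Then $\kappa\le0.7$, $\kappa(5+\ell)\le4$, and for every $i$,*
$$-\log(1-|h_i|)\le\nu K_i^0+\kappa mK_i^1.$$

*Proof.* Clearly $\kappa\le0.7$. The function $(2+3e^{-\ell})(5+\ell)$ is convex and is below $20$ at $\ell=\log2$ and $\ell=4$. This gives $\kappa(5+\ell)\le4$. For the last claim, (9) lets us assume $h_i>0$.

*Reduction to one variable.* Let $P=\mathbb P_{Z_i}$, $Q^j=\mathbb P_{Z_i\mid a_1,y_j}$, and
$$c=\nu+\kappa m\in(m,1],\qquad R=\frac{\nu Q^0+\kappa mQ^1}{c},\qquad\theta(z)=\frac{\kappa mQ^1(z)}{cR(z)}.$$
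Then $\mathbb E_R\theta=\theta_0:=\kappa m/c$. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, the chain rule gives
$$\nu K_i^0+\kappa mK_i^1=c\big[D(R\|P)+\mathbb E_R\,\mathrm{kl}(\theta\|\theta_0)\big]. \tag{10}$$

Define
$$M(\theta)=\kappa(1-\theta)+\theta,\qquad N(\theta)=\kappa(c-m)(1-\theta)+(c+\nu)\theta,\qquad G=\log\frac{N}{cM}.$$
The rate $\mu=\mathbb P(y_1\mid a_1,Z_i)$ equals $\theta/M(\theta)$. Hence $e^{G(\theta)}=1+(\mu-m)/c$ and $G(\theta_0)=0$. We will show that
$$\mathrm{kl}(\theta\|\theta_0)+G(\theta)\ge G'(\theta_0)(\theta-\theta_0)\qquad(0\le\theta\le1). \tag{11}$$
The right side has mean zero under $R$. So (2) and (11) give
$$\log(1-h_i/c)=\log\mathbb E_Pe^{G}\ge-\mathbb E_R\,\mathrm{kl}(\theta\|\theta_0)-D(R\|P),$$
and the lemma follows from (10) and (3).

The two sides of (11) agree to first order at $\theta_0$. Also,
$$(\mathrm{kl}+G)''\ge\frac1{\theta(1-\theta)}-\Big(\frac{N'}{N}\Big)^2. \tag{12}$$
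Put $\rho=N(1)/N(0)>1$.

*Case $\ell\le4$.* Here $c-m=(1-m)(1-3m/5)$, so
$$\rho=\frac1\kappa+\frac1{\kappa(1-m)(1-3m/5)}.$$
Both terms are log-convex in $m$. The values of $\rho$ at $m=0$ and $m=1/2$ are $5$ and $270/49$. Thus $\rho<3+2\sqrt2$, which gives $(\rho-1)^2\le4\rho$. Since $N^2\ge4N(0)N(1)\theta(1-\theta)$, the right side of (12) is nonnegative. This proves (11).

*Case $\ell>4$.* We have $\rho\le2/(\kappa(1-2m))$. For $\theta\le\theta_0$,
$$\theta\Big(\frac{N'}N\Big)^2\le\theta_0\rho^2\le\frac{m(5+\ell)}{\nu(1-2m)^2}\le\frac{9e^{-4}}{0.9}<1.$$
So (12) proves (11) on $[0,\theta_0]$.

For $\theta>\theta_0$, write $\theta=\theta_0(1+x/m)$ with $x>0$. Direct calculation gives
$$G'=\frac{\kappa}{MN},\qquad M=\frac\kappa c\big(1+(1-\kappa)x\big),\qquad N=\kappa\big(1+(2-\kappa)x\big).$$
Consequently,
$$G'(\theta_0)-G'(\theta)\le\frac c\kappa(1-e^{-3x})\le\frac{\min(1,3x)}\kappa.$$
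On the other hand, concavity gives
$$\partial_\theta\,\mathrm{kl}(\theta\|\theta_0)\ge\log\Big(1+\frac xm\Big)\ge\min(1,3x)\log\Big(1+\frac1{3m}\Big).$$
The last logarithm exceeds $\ell-\log3\ge(5+\ell)/4=1/\kappa$. Integrating from $\theta_0$ proves (11). ∎

**Theorem 4.3.** *Let $\mathcal T_n(p)=\{t\in[0,1]^n:\prod_i(1-t_i)\ge p\}$.*

1. *Always, $\prod_i(1-|h_i|)\ge p/2$ and $\prod_i(1-|k_i|)\ge q/2$.*
2. *If $p\le1/e$ and the $h_i$ have a common sign, then $(|h_i|)_i\in\mathcal T_n(p)$.*
3. *If $p\le e^{-5}$, then $(|h_i|)_i\in\mathcal T_n(p)$ whatever the signs.*
4. *For every $p$, each point of $\mathcal T_n(p)$ is a limit of vectors $(h_i)_i=(b_i)_i$ from models with binary confounders.*

*Proof.* By (8) and (9),
$$-\sum_i\log(1-|h_i|)\le m\log\frac1{pm}+\nu\log\frac1{p\nu}\le\lambda+\log2.$$
The same argument applies to the group $a_0$. This proves part 1.

If the $h_i$ have a common sign, only one of the two middle terms is needed. For $p\le1/e$, the function $x\log(1/(px))$ increases on $(0,1]$, so it is at most $\lambda$. This proves part 2.

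For part 3, exchange the labels of $Y$ if necessary so that $m\le1/2$. Combine Lemma 4.2 with (8) and $\nu\log(1/\nu)\le m$:
$$-\sum_i\log(1-|h_i|)\le\nu\lambda+m+\kappa m(\lambda+\ell)\le\lambda-m(1-\kappa)(\lambda-5)\le\lambda. \tag{13}$$

Part 4 is the construction of Section 3, with $Z_i$ constant when $t_i=0$. ∎

For small $p$, the larger group contributes much less than part 1 suggests.

**Lemma 4.4.** *If $p\le1/e$, then $\sum_i|k_i|\le6p\lambda$.*

*Proof.* Put
$$e_i=\mathbb P(a_1\mid Z_i),\qquad L_i=e_i/p,\qquad f_i=L_i-1,\qquad g_i=\min(f_i,1),$$
and let $X_i=1/(1-e_i)-1/q$. Then $-k_i=\mathbb E[(1-A)YX_i]$ and $\mathbb E[(1-A)X_i]=0$. Replacing $Y$ by $Y-\frac12$ shows that, for suitable signs $\epsilon_i$,
$$\sum_i|k_i|\le\tfrac12\,\mathbb E\Big[(1-A)\Big|\sum_i\epsilon_iX_i\Big|\Big].$$
Since $1-e_i=q-pf_i$,
$$X_i=\frac p{q^2}\Big(g_i+\frac{q(f_i-g_i)+pf_ig_i}{1-e_i}\Big).$$
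The fraction inside the parentheses is nonnegative, and its denominator cancels on taking expectations against $1-A$. Define
$$U=\sum_i\mathbb E(f_i-g_i),\qquad V=\sum_i\mathbb Ef_ig_i,\qquad S=\sum_i\epsilon_i(g_i-\mathbb Eg_i).$$
Because $\mathbb Ef_i=0$, we have $\sum_i|\mathbb Eg_i|=U$. Therefore
$$\sum_i|k_i|\le\frac p{2q^2}\big(\mathbb E|S|+2U+pV\big),\qquad\operatorname{Var}S\le V. \tag{14}$$

The tangent to $\varphi$ at $e$ gives $f_i-g_i=(L_i-2)^+\le\varphi(L_i)$. The bound stated after (4) gives $f_ig_i\le\frac83\varphi(L_i)$. By (1), $U\le\lambda$ and $V\le\frac83\lambda$. Substitute these in (14), using $\mathbb E|S|\le\sqrt V$, $\lambda\ge1$ and $p\le1/e$. ∎

**Corollary 4.5.** *For every $p$,*
$$\lambda\le\Lambda_+(p)\le\Lambda(p)\le\log\frac4{pq}.$$
*If $p\le1/e$, then $\Lambda_+(p)\le(1+6p)\lambda$. If $p\le e^{-5}$, the closure of the set of attainable vectors $(|b_i|)_i$ contains $\mathcal T_n(p)$ and lies within $\ell^1$-distance $6p\lambda$ of it, for every $n$.*

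*Proof.* The lower bound comes from Section 3. The rest follows from Theorem 4.3, Lemma 4.4 and $t\le-\log(1-t)$. For $\Lambda_+$, apply part 2 separately to the positive and the negative $h_i$. ∎

For groups of equal size, a symmetry condition rules out the accumulation seen in Section 3.

**Theorem 4.6.** *Suppose $p=1/2$ and the law of each $\mathbb P(a_1\mid Z_i)$ is symmetric about $1/2$, as it is when $Z_i$ is a fair bit. Then $|\sum_ib_i|\le1$, and the constant is sharp.*

*Proof.* Now $f_i=2e_i-1$. Put $u_i=(2A-1)f_i$ and $\xi_i=u_i/(1+u_i)$. Inverse probability weighting gives $b_i=2\,\mathbb E[(2A-1)Y\xi_i]$ and $\mathbb E[\xi_i\mid A]=0$. We may therefore replace $(2A-1)Y$ by $(2A-1)Y+1-A\in\{0,1\}$.

Let $F=\sum_if_i$ and $H=\sum_if_i^2$. Since $\xi_i\le u_i-u_i^2/2$,
$$\sum_ib_i\le2\,\mathbb E\Big(\sum_i\xi_i\Big)^+\le\mathbb E(2|F|-H)^+\le\mathbb E\big[F^2/H;\ H>0\big]\le1.$$
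The last step holds because, given their magnitudes, the $f_i$ have independent fair signs. Replacing $Y$ by $1-Y$ gives the lower bound.

For sharpness, take one fair bit $Z_1$, let $Y=Z_1$, and let $A$ be a copy of $Z_1$ flipped with probability tending to zero. ∎

### 4.2 Linear Model Case

Here $A,Y,Z_1,\dots,Z_n$ are standardized real variables and $b_i=\beta_{ya}-\beta_{ya.z_i}$ is the change in the regression coefficient of $A$. Write $\beta_i=\operatorname{Cov}(A,Z_i)$.

**Theorem 4.7.** *If the $Z_i$ are uncorrelated and $r^2=\sum_i\beta_i^2<1$, then $\sum_i|b_i|\le r/\sqrt{1-r^2}$. A single confounder attains this bound.*

*Proof.* By Corollary 4.5 of Binkytė et al., $b_i=\operatorname{Cov}(Y,W_i)$, where $W_i=\beta_i(Z_i-\beta_iA)/(1-\beta_i^2)$. Put $o_i=\beta_i^2/(1-\beta_i^2)$. Then $\operatorname{Var}W_i=o_i$ and $\operatorname{Cov}(W_i,W_j)=-o_io_j$ for $i\ne j$. By Cauchy–Schwarz,
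$$\Big(\sum_i|b_i|\Big)^2\le\sum_io_i+\sum_{i\ne j}o_io_j\le\sum_{k\ge1}\Big(\sum_i\beta_i^2\Big)^k=\frac{r^2}{1-r^2}.$$
For the second inequality, expand the series as a sum over words in the indices. The two sums on its left count exactly the words with one run or two runs. Equality holds when $n=1$ and $Y$ is proportional to $W_1$. ∎

Thus spreading a fixed $r^2$ over several confounders never increases the worst case in a linear model.

## 5 Bias Analysis

We return to the binary model and locate the peak of the total bias more precisely.

**Theorem 5.1.** *As $p\to0$, both $\Lambda(p)$ and $\Lambda_+(p)$ equal*
$$\lambda+p\sqrt{\frac{\lambda}{2\pi}}+O(p).$$

*Proof. Lower bound.* Use model (6) with $t_i=1-p^{1/n}$. Let $J$ count the missing qualifications. Keep $Y=C$ in the group $a_1$, and set $Y=\mathbf 1\{J<\lambda/q\}$ in the group $a_0$.

As $\delta\to0$, $A$ becomes $\mathbf 1\{J=0\}$ and $e_i$ becomes $p^{1-1/n}Z_i$. Next let $n\to\infty$. Then $J$ becomes Poisson with mean $\lambda$, and for each fixed value of $J$, the sum $\sum_iX_i$ tends to $(p/q)(\lambda/q-J)$. Hence
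$$\sum_ib_i\longrightarrow\lambda+\frac pq\,\mathbb E\big[(\lambda/q-J)^+;\ J\ge1\big]\ \ge\ \lambda+p\,\mathbb E(\lambda-J)^+-p^2\lambda.$$
Applying (5) to binomial variables and passing to the limit gives
$$\mathbb E(\lambda-J)^+=\tfrac12\mathbb E|J-\lambda|=\sqrt{\lambda/(2\pi)}+O(1).$$

*Upper bound.* Take $\lambda\ge10$. It suffices to consider models with $\sum_i|b_i|\ge\lambda$ and $m\le1/2$. Lemma 4.4 gives $\sum_i|h_i|\ge\lambda-6p\lambda$. Comparison with (13) yields $m\le40p$, and hence $m(\lambda+\ell)=O(p\lambda)$. By (8) and (9), the positive $h_i$ add up to $O(p\lambda)$.

Let $s_i$ and $r_i$ be the densities of $\mathbb P_{Z_i\mid a_1,y_0}$ and $\mathbb P_{Z_i\mid a_1,y_1}$ with respect to $\mathbb P_{Z_i}$. For negative $h_i$, (7) gives
$$|h_i|\le1-(\mathbb E\sqrt{s_i})^2\le\mathbb E(1-\sqrt{s_i})^2.$$
Therefore $\sum_i\mathbb E(1-\sqrt{s_i})^2\ge\lambda-O(p\lambda)$.

Since $L_i=\nu s_i+mr_i$, convexity and (4) give
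$$(\sqrt{L_i}-\sqrt{s_i})^2\le m(\sqrt{r_i}-\sqrt{s_i})^2\le2m\big(\varphi(r_i)+\varphi(s_i)\big).$$
By (8), the expectations of these terms add up to $O(p\lambda)$. The triangle inequality in $L^2$ now shows that
$$\sum_i\mathbb E(1-\sqrt{L_i})^2\ge\lambda-O(\sqrt p\,\lambda).$$
But $\sum_i\mathbb E\varphi(L_i)\le\lambda$ by (1). Hence $\sum_i\mathbb E\,d(L_i)=O(\sqrt p\,\lambda)=O(1)$.

The function $d$ vanishes only at $0$ and $1$. It is asymptotic to $2\sqrt x$ at $0$, to $(x-1)^2/4$ at $1$, and to $x\log x$ at infinity. So for an absolute constant $C_0$,
$$(x-2)^+\le C_0\,d(x),\qquad(x-1)\min(x-1,1)\le(1-\sqrt x)^2+C_0\,d(x).$$
It follows that $U=O(1)$ and $V\le\lambda+O(1)$. By (14) and (5),
$$\sum_i|k_i|\le\frac p{2q^2}\Big(\sqrt{2\lambda/\pi}+O(1)\Big)=p\sqrt{\frac\lambda{2\pi}}+O(p).$$
Adding $\sum_i|h_i|\le\lambda$ completes the proof. ∎

**The number of large biases.** Write $\mathbb P_{Z_i}=q\,\mathbb P_{Z_i\mid a_0}+p\,\mathbb P_{Z_i\mid a_1}$ to see that $|k_i|\le p$. For $p\le e^{-5}$ and $p<\varepsilon<1$, Theorem 4.3 therefore allows at most
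$$\frac{\log p}{\log(1-\varepsilon+p)}$$
confounders with $|b_i|\ge\varepsilon$. Model (6) attains every positive integer below $\log p/\log(1-\varepsilon)$.

**Pairwise independence is not enough.** Take $j$ fair bits. For each of their $2^j-1$ nonempty subsets, let a confounder indicate that the subset has even parity. These confounders are pairwise independent, and all equal $1$ with probability $p=2^{-j}$. Construction (6), with $\pi=p$ and $Y=AC$, gives $b_i\to1/2$ for each of them. The total tends to $(1/p-1)/2$.

## 6 Concurrent Biases

The upper bounds in Theorem 4.3 use independence only through (8). They therefore extend to other settings, whenever the adjustments are defined.

**Several confounders per adjustment.** Let $h_B$ be the analogue of $h_i$ for a set $B$ of confounders. Consider a family of sets that uses each confounder at most $j$ times. Shearer's inequality for a product measure $P$ states that $\sum_BD(R_B\|P_B)\le jD(R\|P)$ (Madiman and Tetali, 2010). Both budgets in (8) are thus multiplied by $j$, so
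$$\prod_B(1-|h_B|)\ge(p/2)^j.$$
Under the conditions of part 2 or part 3, the bound is $p^j$. Model (6) with $\pi=p$ approaches $p^j$ whenever each confounder is used exactly $j$ times.

**Dependent confounders.** Without independence, let
$$\Gamma=\max_{\mathbf z}\frac{\mathbb P(\mathbf z\mid a_1)}{\prod_i\mathbb P(z_i)}.$$
The first inequality in (1) gives (8) with $\log\Gamma$ in place of $\lambda$. So the statements about $h_i$ in parts 1–3 hold with $1/\Gamma$ in place of $p$.

**Confounding and measurement biases.** If each $Z_i$ has a proxy $T_i$ generated with its own independent noise, the proxies are independent too. The measurement biases $\mathit{StatDisp}_{T_i}-\mathit{StatDisp}_{Z_i}$ then have total magnitude at most $2\Lambda(p)$.

**Confounding and interaction biases.** The proof of part 1 applies to any group. Given a second binary sensitive variable $A'$, apply it to the four intersectional groups. The separate confounding biases of the additive interaction contrast then have total magnitude at most $\sum_{a,a'}\log(2/\mathbb P(a,a'))$.

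## 7 Conclusion

Separate biases from independent confounders can add up to several times the disparity they explain, but group size alone limits their total. For a small group the limit is $\log(1/p)+o(1)$, and the possible magnitudes are governed by $\prod_i(1-t_i)\ge p$.

We have not optimized the thresholds $1/e$ and $e^{-5}$, and the exact worst case for groups of equal size remains open. Theorem 4.6 and inequalities (8)–(9), applied to both groups, give $1\le\Lambda_+(1/2)\le4/e$.
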